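# A Lower Bound for Learning Regular Patterns from Nearly Regular Texts

Claude

*Autonomous unpublished manuscript*

## Abstract

Shown is that a vanishing distortion of the sampling distribution makes erasing regular patterns $x_0a_1x_1\ldots a_mx_m$ hard to learn from statistical queries. These patterns are known to be learnable in polynomial time by comparing frequencies, provided that strings of equal length are equally likely. If the probability of each string may be off by a factor $1\pm m^{-1/300}$, then $2^{m^{1/300}}$ queries of tolerance $2^{-m^{1/300}}$ do not suffice. This holds unconditionally, for every alphabet with at least two letters, and for texts, pause-free texts and informants. We also show that distortions of order $m^{-1/2}$ with a small constant are harmless, and give a learner of complexity $2^{O(m^{3/5}\log m)}$ for constant distortion.

## 1 Introduction

Angluin [2] introduced the *pattern languages*, and Shinohara [15] singled out the *regular* patterns, in which no variable is repeated. When variables may be erased, the simplest of these are the patterns $x_0a_1x_1\ldots a_mx_m$ with single letters $a_i$. Such a pattern generates all strings having $a_1\ldots a_m$ as a subsequence. The resulting class, $\mathrm{REGPAT}_1$, is also known as the class of principal shuffle ideals. Replacing the letters by terminal strings of length $c$ gives $\mathrm{REGPAT}_c$.

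Under arbitrary distributions these classes are difficult. Miyano *et al.* [11] proved the consistency problem for regular patterns to be NP-complete, and Angluin *et al.* [3] gave cryptographic evidence against even improper PAC learning of shuffle ideals. For learning with membership queries, see Mousawi *et al.* [12].

The picture changes when the distribution is restricted. Case, Jain, Reischuk, Stephan and Zeugmann [5] learn $\mathrm{REGPAT}_c$ exactly and in polynomial time, for each fixed $c$, under *pol-regular* distributions. Under these, no length is too rare and examples of equal length are equally likely. Their Algorithm LRP extends the part of the pattern found so far by its most frequent continuation. Later, Angluin *et al.* [3] learned shuffle ideals under the uniform distribution in Kearns' [9] statistical query model, and hence under random classification noise. Chen [6] extended this to i.i.d. and Markovian sources. Hardness under the uniform distribution is known for much richer classes, such as regular expressions (cf. Attias *et al.* [4]).

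Exact equality of probabilities is a strong demand on a source of data. Case *et al.* remark in their conclusion that LRP also works for distributions sufficiently near to their standard ones, but their definition retains this equality. We therefore ask the following.

*Does it suffice that examples of equal length are equally likely up to a factor tending to 1?*

One may expect the answer to be yes, at least for some improved learner. All examples are still correct, every event keeps its probability up to a factor $1+o(1)$, and polynomially many examples still determine the target.

We show that the answer is no for all statistical query learners, that is, all learners which see the data only through approximate averages. For given $m$, Algorithm LRP can be run in this way. Its choices compare probabilities differing by an inverse polynomial, and its stopping test separates probability zero from an inverse polynomial. Let $\varepsilon$ be the permitted relative distortion, and measure complexity by the number of queries plus the inverse tolerance. For $\mathrm{REGPAT}_1$ we obtain the following bounds.

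| distortion | statistical query complexity |
|---|---|
| $\varepsilon\le\kappa/\sqrt m$, for a constant $\kappa>0$ | polynomial in $m$ |
| $m^{-1/300}\le\varepsilon\le1/2$ | between $2^{m^{1/300}}$ and $2^{O(m^{3/5}\log m)}$ |

The lower bound extends to $\mathrm{REGPAT}_c$ for every $c$, except possibly $c=2,3,4$ over two letters. It also has a consequence for the exactly uniform distribution. There, one-sided Massart noise of vanishing rate prevents prediction with any constant advantage, in contrast to the tolerance of random classification noise shown in [3].

The proof has three steps. First, we construct a family of patterns, indexed by keys, for which membership is very sensitive to resampling a small part of the key. Second, we turn this sensitivity into weights close to 1 which cancel almost all low-degree dependence on the key. Third, we choose the distribution of the keys so that no query has noticeable high-degree dependence on the key.

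Several ideas come from earlier work. Lower bounds through cancellation of low degrees were developed by Dachman-Soled *et al.* [7], in analogy with Sherstov's [14] pattern matrix method. Diakonikolas *et al.* [8] and Li and Mossel [10] derive such bounds from noise sensitivity. These results concern corrupted labels, and they hide the target by renaming variables or rotating the space. Our labels must stay correct, and our class has no such symmetry. In its place we use an entropy maximization, based on the description of maximal correlation by Anantharam *et al.* [1]. The intuition for the first step is the noise sensitivity of coalescing random walks (cf. Tsirelson [16]); the estimates needed are proved below.

## 2 Preliminaries

Let $\Sigma=\{0,\ldots,q-1\}$, where $q\ge2$ is fixed. The $i$-th letter of a string $\sigma$ is $\sigma(i)$. We identify a language with its characteristic function. As in [5], $\mathrm{reg}_c^m$ is the set of patterns $x_0\alpha_1x_1\ldots\alpha_mx_m$ with all $\alpha_i\in\Sigma^c$, and such a pattern generates $\Sigma^*\alpha_1\Sigma^*\ldots\alpha_m\Sigma^*$. For $u\in\Sigma^m$, let $L_u$ be the set of strings having $u$ as a subsequence.

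Fix an increasing polynomial $pol$ and a *pol-regular* distribution $prob$ on $\Sigma^*$. This means that strings of equal length have equal probability, and that $prob(\Sigma^n)$ is non-increasing and at least $1/pol(n)$. Throughout, $m$ is sufficiently large. Implied constants depend only on $q$, and on $c$ and $pol$ where these occur.

**Definition 1.** *An **$\varepsilon$-distortion** is a probability distribution $prob'$ on $\Sigma^*$ such that*
$$(1-\varepsilon)\,prob(\sigma)\le prob'(\sigma)\le(1+\varepsilon)\,prob(\sigma)\qquad\text{for all }\sigma .$$
*Given a language $L$, it defines three sources of independent examples.*

(a) *The **informant** draws $\sigma$ according to $prob'$ and presents $(\sigma,L(\sigma))$.*

(b) *The **text** presents $\sigma$ if $\sigma\in L$, and the pause-symbol $\#$ otherwise.*

(c) *The **pause-free text** draws from $prob'$ conditioned on $L$.*

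For $\varepsilon=0$ these are sources in the sense of [5]. The distortion is unknown to the learner and may depend on the target.

**Definition 2** [Kearns [9]]. *A **statistical query** is a function from examples to $[-1,1]$. An answer is **admissible** for tolerance $\tau$ if it is within $\tau$ of the expectation of the query. A learner has **complexity** $Q$ if it accesses the source only through at most $Q$ queries of tolerance $1/Q$.*

Learners may be adaptive and randomized. They know $m$, $c$ and $prob$.

The *walk* of a word $u$ on a string $\sigma$ starts at a position $I_0$, which is $0$ unless stated otherwise. At time $t$ it *awaits* the letter at position $I_t+1$ of $u$. If $\sigma(t+1)$ is that letter, then $I_{t+1}=I_t+1$; otherwise $I_{t+1}=I_t$. Extend $u\in\Sigma^m$ arbitrarily to the right. Then $\sigma\in L_u$ iff $I_{|\sigma|}\ge m$.

For uniform $\sigma$, the increment $I_t-I_0$ has the binomial distribution $\mathrm{Bin}(t)$ with success probability $1/q$, whatever $u$ is. Hence the fractions of $\Sigma^n$ inside and outside $L_u$ are
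$$p_{n,1}=\Pr[\mathrm{Bin}(n)\ge m],\qquad p_{n,0}=1-p_{n,1}.$$

We use the orthogonal decomposition $F=\sum_JF^J$ of a function of independent variables $\theta_1,\ldots,\theta_K$ (cf. [13, Chapter 8]). The component $F^J$ depends only on the variables in $J$ and has mean zero in each of them. Its *degree* is $|J|$. We write $F^{\le d}$ and $F^{>d}$ for the sums of the components of degree at most $d$ and above $d$. A product of functions of degrees at most $d$ and $d'$ has degree at most $d+d'$.

Let $U_\delta F(\theta)$ be the expectation of $F$ after each variable has been resampled independently with probability $\delta$. The operator $U_\delta$ multiplies $F^J$ by $(1-\delta)^{|J|}$. For functions of $(\theta,\sigma)$, degrees and $U_\delta$ refer to $\theta$ with $\sigma$ fixed, while norms are taken over both arguments.

## 3 Main Result

We begin with two general lemmas. The first is classical Chebyshev extrapolation.

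**Lemma 1.** *For every $d\ge1$ there is an operator $S_d=\sum_{k=0}^d\gamma_kU_{\delta_k}$ with*
$$\frac1{d^2+1}\le\delta_k\le1,\qquad\sum_k\gamma_k=1,\qquad\sum_k|\gamma_k|\le4,$$
*such that $(F-S_dF)^{\le d}=0$ for all $F$.*

*Proof.* Map $[-1,1]$ affinely and increasingly onto $[0,d^2/(d^2+1)]$, and let $1-\delta_k$ be the image of $\cos(k\pi/d)$. Let $\gamma_k$ be the value at 1 of the $k$-th Lagrange basis polynomial for these nodes. Then $\sum_k\gamma_k(1-\delta_k)^j=1$ for $0\le j\le d$.

The sign of $\gamma_k$ is $(-1)^k$, which is also the value of the Chebyshev polynomial $C_d$ at $\cos(k\pi/d)$. Therefore $\sum_k|\gamma_k|=C_d(1+2/d^2)\le\cosh2<4$. ∎

The second derivative computation in the next proof is that of [1, Theorem 4]. Entropies $H$ are taken to base $e$.

**Lemma 2.** *Let $V,Y,\Omega$ be finite non-empty sets and $\omega\colon V\times Y\to\Omega$. There is a distribution $\mu$ on $V$ with $H(\mu)\ge\ln|V|-9\ln|\Omega|$ and the following property. Let $v\sim\mu$, let $y\in Y$ be uniform and independent of $v$, and put $z=(y,\omega(v,y))$. Then every $G$ with $\mathbb E\,G(z)=0$ satisfies*
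$$\|\mathbb E[G(z)\mid v]\|_2\le\tfrac13\|G(z)\|_2 .$$

*Proof.* Choose $\mu$ to maximize $H(v)-9H(z)$. Always $\ln|Y|\le H(z)\le\ln|Y|+\ln|\Omega|$, so comparison with the uniform distribution on $V$ gives the entropy bound.

Let $\mathbb E\,\phi(v)=0$. Multiplying $\mu$ by $1+t\phi$ multiplies the law of $z$ by $1+t\,\mathbb E[\phi\mid z]$. The second derivative of $H(v)-9H(z)$ at $t=0$ is thus
$$-\|\phi\|_2^2+9\|\mathbb E[\phi\mid z]\|_2^2 ,$$
and it is at most 0. So $\phi\mapsto\mathbb E[\phi\mid z]$ has norm at most $1/3$ on functions of mean zero. The same holds for its adjoint. ∎

Next we construct the patterns. The exponents are chosen for convenience.

**Construction.** Put
$$N=\lfloor m^{1/280}\rfloor,\quad r=N^{41},\quad s=N^{62},\quad K=N^{76},\quad R=N^{141},\quad \ell=s\Big\lfloor\frac{m-R}{Ks}\Big\rfloor .$$
Then $\ell=\Theta(N^{204})$ and $K\ell+R\le m\le K\ell+2R$.

(1) Divide the positions $1,2,\ldots$ into consecutive *runs* of length $r$, *slots* of length $s$ and *segments* of length $\ell$. These partitions are nested. A slot is *free* unless it lies within the first or last $2R$ positions of its segment. Each segment has $B=(\ell-4R)/s=\Theta(N^{142})$ free slots.

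(2) Take two words $\eta_0,\eta_1$ of length $m^2$, each constant on every run. They are chosen in Claim 1. All positions occurring below are $O(m)$, so these words are long enough.

(3) A *key* is a tuple $\theta=(\theta_1,\ldots,\theta_K)$ with $\theta_j\in\{0,1\}^B$. It assigns the bits of $\theta_j$ to the free slots of each of the segments $j,j+K,j+2K,\ldots$, and the bit 0 to all other slots.

(4) The *word of $\theta$* agrees with $\eta_0$ on slots with bit 0 and with $\eta_1$ on slots with bit 1. Its walk is $I^\theta$, and its prefix of length $m$ is $u_\theta$.

The *piece* of such a word at a position is the pair consisting of the slot of that position and the bit of that slot. For the words $u,u'$ of two keys, put
$$\chi(i,i')=\begin{cases}\mathbf 1[u(i)=u'(i')]-1/q&\text{if the piece of }u\text{ at }i\text{ differs from that of }u'\text{ at }i',\\0&\text{otherwise.}\end{cases}$$

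**Claim 1.** *The words $\eta_0,\eta_1$ can be chosen so that the following holds. Let $I,I'$ be the walks of any two keys on the same uniform string, from any starting positions. Then for all $T$,*
$$\Big|\mathbb E\sum_{t<T}\chi(I_t+1,I'_t+1)\Big|=O(TN^{-10}+s).$$

*Proof.* Choose the letters of all runs independently and uniformly. A sum $\sum_{k=1}^s\chi(i+k,i'+k)$ splits into at most three parts, on each of which both pieces are constant. Consider a part on which the pieces differ, and condition on the letters of the second piece. The part is then a sum of at most $s/r$ independent centered terms, one for each run of the first piece. Each term ranges over an interval of length at most $r$.

By Hoeffding's inequality, the part exceeds $sN^{-10}$ in absolute value with probability at most $2e^{-2N}$. A part is specified by two positions, two bits and a length, so there are only polynomially many. Hence we can fix $\eta_0,\eta_1$ such that always
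$$\Big|\sum_{k=1}^s\chi(i+k,i'+k)\Big|\le3sN^{-10}.\tag{1}$$

By the Markov property, it now suffices to prove the bound $O(sN^{-10})$ for $T=qs$. If $I_t$ and $I'_t$ are replaced by $I_0+\lfloor t/q\rfloor$ and $I'_0+\lfloor t/q\rfloor$, this follows from (1).

The value of $\chi$ depends only on the runs containing its arguments. Suppose that $I_0+\lfloor t/q\rfloor+1$ has distance $a\ge1$ from the nearest position of another run. By Chebyshev's inequality, $I_t+1$ lies in a different run with probability at most $\min(1,2s/a^2)$. These bounds sum to $O(\sqrt s)$ over one run, and the same holds for $I'$. So the replacement changes the expected sum by $O(s^{3/2}/r)=O(sN^{-10})$. ∎

Call two keys *separated* if among any $N^8$ cyclically consecutive indices $j$ there is one at which their components have Hamming distance at least $B/4$. Put $M=N^{250}$.

**Claim 2.** *For separated keys, arbitrary starting positions and $t\le M$, the two walks on a common uniform string satisfy $|\mathrm{Cov}(I_t,I'_t)|=O(MN^{-10})$.*

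*Proof.* The processes $I_t-t/q$ and $I'_t-t/q$ are martingales. The conditional covariance of their increments is $(\mathbf 1[\text{the awaited letters agree}]-1/q)/q$. By Claim 1, it suffices to show that the expected number of times $t<M$ at which the awaited pieces coincide is $O(MN^{-10})$.

Let $D_t=I_t-I'_t$. If the awaited letters agree, $D$ stays put. Otherwise it *moves* by $+1$ or by $-1$, each with probability $1/q$. Cover the first $M$ steps by $\lceil M/T\rceil$ periods of length $T=4qN^8\ell=\Theta(N^{212})$. Together they have at most $2M$ steps.

Whatever the past, a period contains $\Omega(\ell)$ moves in expectation. Indeed, with probability at least $1/2$ the first walk advances by at least $2N^8\ell$, and so crosses $N^8$ complete segments. It then spends at least $Bs/4=\Omega(\ell)$ steps in slots to which the two keys give different bits. At these steps the awaited pieces differ. By Claim 1, the expected number of steps with different awaited letters is therefore at least
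$$(1-1/q)\,\Omega(\ell)-O(TN^{-10}+s)=\Omega(\ell).$$

Put $A=N\sqrt T=\Theta(N^{107})$, and call a period *close* if $|D|\le2A$ at its beginning. By the maximal form of Azuma's inequality, $D$ stays within $A$ of its initial value throughout a period, except with probability $2e^{-N^2/2}$. So a close period contains, in expectation, $\Omega(\ell)$ moves from points of $[-3A,3A]$. Since $A\ge s$, the periods which are not close contribute only $o(1)$ expected coincidences of pieces.

For an integer $x$, the expected number of moves from $x$ before time $t$ equals
$$\mathbb E|D_t-x|-|D_0-x|\le\mathbb E|D_t-D_0|\le\sqrt t .$$
Summing over $|x|\le3A$ shows that the expected number of close periods is $O(A\sqrt M/\ell)$. Their expected total length is $O(A\sqrt M\,N^8)=O(N^{240})=O(MN^{-10})$. ∎

We now choose the distribution of the keys. Cut a string $\sigma$ of length $n\ge Kq\ell$ into consecutive factors $\sigma_1,\ldots,\sigma_K$ of length $q\ell$ and a remainder. Let $W_0=\{0\}$ and $W_j=\{j\ell-R,\ldots,j\ell+R\}$ for $1\le j\le K$. The *table*
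$$\omega_j\colon W_{j-1}\to W_j\cup\{\bot\}$$
maps $i$ to the position which the walk reaches from $i$ by reading $\sigma_j$, or to $\bot$ if that position is outside $W_j$.

Slots near the ends of a segment are not free. Therefore $\omega_j$ depends only on $\theta_j$ and $\sigma_j$. The logarithm of the number of possible tables is $O(R\log R)=o(B)$. Let $\mu_j$ be the distribution given by Lemma 2 for the map $(\theta_j,\sigma_j)\mapsto\omega_j$.

From now on keys are drawn from $\mu=\mu_1\times\cdots\times\mu_K$, which does not depend on $n$. The string $\sigma\in\Sigma^n$ is uniform and independent of the key. A function $G(\theta,\sigma)$ is *tabular* if it is a function of $(\sigma,\omega_1,\ldots,\omega_K)$. Pointwise operations and the operators $U_\delta$ preserve this property.

**Claim 3.**

(a) *For every $j$ and $v\in\{0,1\}^B$, a sample from $\mu_j$ has distance at least $B/4$ from $v$ with probability at least $1/2$.*

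(b) *If $G$ is tabular and $F(\theta)=\mathbb E_\sigma G(\theta,\sigma)$, then $\|F^{>N}\|_2\le3^{-N}\|G\|_2$.*

*Proof.* (a) At most $2^Be^{-B/8}$ points have distance less than $B/4$ from $v$. If they have total mass $x$, then $H(\mu_j)\le\ln2+B\ln2-xB/8$. Since $H(\mu_j)\ge B\ln2-o(B)$, we get $x=o(1)$.

(b) Average $G$ over the remainder of $\sigma$. The result is a function of the variables $z_j=(\sigma_j,\omega_j)$, and the pairs $(\theta_j,z_j)$ are independent. Conditional expectation given $\theta$ is thus the tensor product of the $K$ operators from Lemma 2 (cf. Witsenhausen [17]). Each factor preserves constants and maps functions of mean zero to functions of mean zero, with norm at most $1/3$. So the product maps the component indexed by $J$ to $F^J$, with norm at most $3^{-|J|}$. Orthogonality gives the claim. ∎

Call a length $n$ *critical* if $p_{n,0},p_{n,1}\ge e^{-N}$. By Hoeffding's inequality, a critical length satisfies $|n/q-m|=O(\sqrt{Nm})=o(R)$. In particular, $Kq\ell\le n\le2qm$.

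Put $\beta=N^{-137}$. In the next two claims, $n$ is critical and $1/(100N^6)\le\delta\le1$. Furthermore, $\nu$ is the distribution obtained from an arbitrary fixed key by resampling each component from $\mu_j$, independently with probability $\delta$.

**Claim 4.** *Let $\varphi\colon\mathbb R\to[e^{-2N},2]$ be smooth, with $|\varphi'|\le\beta\varphi$ and $|\varphi''|\le\beta^2\varphi$. For all but a fraction $O(e^{-10N})$ of the strings $\sigma\in\Sigma^n$,*
$$\mathbb E_{\theta\sim\nu}\,\varphi(I_n^\theta)=(1+O(1/N))\,\mathbb E\,\varphi(\mathrm{Bin}(n)).$$

*Proof.* Define
$$\Phi_t(y)=\mathbb E\,\varphi(y+\mathrm{Bin}(n-t)),\qquad Z_t=\mathbb E_{\theta\sim\nu}\,\Phi_t(I^\theta_t).$$
Each $\Phi_t$ satisfies the hypotheses made on $\varphi$. We have to compare $Z_n$ with $Z_0$.

Let $t<t'\le\min(n,t+M)$, and condition on the first $t$ letters of $\sigma$. Then $Z_{t'}/Z_t=1+X$, where
$$X=\mathbb E_{\theta\sim\nu'}X_\theta,\qquad 1+X_\theta=\frac{\Phi_{t'}(I^\theta_{t'})}{\Phi_t(I^\theta_t)},\qquad\nu'(\theta)=\frac{\nu(\theta)\Phi_t(I^\theta_t)}{Z_t}.$$
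Each $X_\theta$ has mean zero, and $\nu'\le2e^{2N}\nu$.

Write $I^\theta_{t'}=y_\theta+\Delta_\theta$ with $y_\theta=I^\theta_t+(t'-t)/q$, and put $\zeta=\beta\sqrt M=N^{-12}$. Hoeffding's lemma gives $\mathbb E\,e^{x\beta\Delta_\theta}\le e^{x^2\zeta^2/8}$ for all real $x$. The ratio $\Phi_{t'}(y_\theta+\Delta_\theta)/\Phi_{t'}(y_\theta)$ lies between $e^{-\beta|\Delta_\theta|}$ and $e^{\beta|\Delta_\theta|}$. By Taylor's formula it equals
$$1+\frac{\Phi'_{t'}(y_\theta)}{\Phi_{t'}(y_\theta)}\Delta_\theta+O\big(\beta^2\Delta_\theta^2e^{\beta|\Delta_\theta|}\big).$$
Its mean is $1+O(\zeta^2)$, and dividing it by its mean gives $1+X_\theta$. Hence there are numbers $\lambda_\theta$ with $|\lambda_\theta|\le2\beta$ such that, for all integers $k$ with $|k|\le1/\zeta$,
$$\|X_\theta-\lambda_\theta\Delta_\theta\|_2=O(\zeta^2),\qquad\|X_\theta\|_6=O(\zeta),\qquad\mathbb E(1+X_\theta)^k=O(1).\tag{2}$$
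By convexity, the last two bounds also hold for $X$.

By Claim 3(a), two independent samples from $\nu$ fail to be separated with probability at most $K(1-\delta/2)^{N^8}=e^{-\Omega(N^2)}$. For $\nu'$ this probability is larger by a factor of at most $4e^{4N}$, so it is still $e^{-\Omega(N^2)}$. Claim 2 and (2) now yield
$$\mathbb EX^2\le8\beta^2\,\mathbb E_{\theta,\theta'\sim\nu'}|\mathrm{Cov}(\Delta_\theta,\Delta_{\theta'})|+O(\zeta^4)=O(N^{-34}).$$

Let $a=\pm N^2$. Taylor's formula gives
$$(1+X)^a\le1+aX+a^2X^2+|a|^3|X|^3\big(1+(1+X)^{a-3}\big).$$
By (2) and the Cauchy–Schwarz inequality, the last term has expectation $O(N^6\zeta^3)=O(N^{-30})$. Consequently $\mathbb E(1+X)^a\le1+O(N^{-30})$, whatever the first $t$ letters were.

The times from 0 to $n$ can be divided into $O(N^{30})$ intervals of length at most $M$. Thus $\mathbb E(Z_n/Z_0)^{\pm N^2}=O(1)$. By Markov's inequality, $|\ln(Z_n/Z_0)|>10/N$ has probability $O(e^{-10N})$. ∎

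Fix a label $b\in\{0,1\}$, and write $f(\theta,\sigma)=\mathbf 1[L_{u_\theta}(\sigma)=b]$ and $p=p_{n,b}$.

**Claim 5.** *For all but a fraction $O(e^{-10N})$ of the strings $\sigma\in\Sigma^n$, we have $\mathbb E_{\theta\sim\nu}f(\theta,\sigma)=(1+O(1/N))\,p$.*

*Proof.* Let $y(i)=(2b-1)\beta(i-m+1/2)$, so that $f=\mathbf 1[y(I_n^\theta)>0]$. With $\Lambda(y)=1/(1+e^{-y})$, put
$$\varphi_\pm(i)=e^{-2N}+\Lambda(y(i)\pm2N).$$
Both functions satisfy the hypotheses of Claim 4, and
$$\varphi_-(I_n^\theta)-2e^{-2N}\le f\le\varphi_+(I^\theta_n).\tag{3}$$
Moreover, $0\le\varphi_+(i)-\varphi_-(i)\le1$, and this difference is at most $e^{-2N}$ unless $|i-m|\le5N^{138}$.

For $|i-m|\le N^{139}$ we have
$$\frac{\Pr[\mathrm{Bin}(n)=i+1]}{\Pr[\mathrm{Bin}(n)=i]}=\frac{n-i}{(q-1)(i+1)}=1+O(N^{-139}).$$
So all point probabilities in this range agree up to a constant factor. The range contains at least $N^{139}$ points on either side of the threshold. Therefore $\Pr[|\mathrm{Bin}(n)-m|\le5N^{138}]=O(p/N)$.

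Together with (3) and $p\ge e^{-N}$, this shows $\mathbb E\,\varphi_\pm(\mathrm{Bin}(n))=(1+O(1/N))p$. Now apply Claim 4 to both sides of (3). ∎

We can now construct the distortions.

**Proposition 1.** *There are weights $w_\theta\colon\Sigma^*\to\mathbb R$, with $|w_\theta(\sigma)-1|=O(1/N)$ uniformly in $\theta$ and $\sigma$, such that the following holds for every length $n$ and label $b$. Here $\sigma$ is uniform in $\Sigma^n$, and $f$ and $p$ are as above.*

(a) *$\mathbb E_\sigma[w_\theta f]=p$ for every key in the support of $\mu$.*

(b) *For every $\psi\colon\Sigma^n\to[-1,1]$,*
$$\mathbb E_{\theta\sim\mu}\big|\mathbb E_\sigma[\psi\cdot(w_\theta f-p)]\big|=O(e^{-N}).$$

*Proof.* For given $n$ and $b$, only the weights of strings of length $n$ with label $b$ matter. So each pair $(n,b)$ may be treated separately. If $n$ is not critical, the weight 1 will do, since $\mathbb E_\sigma|f-p|=2p(1-p)\le2e^{-N}$. Let $n$ be critical.

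*Passing to a tabular function.* Let $\tilde f=f$ if $I^\theta_{jq\ell}\in W_j$ for all $j\le K$, and let $\tilde f=0$ otherwise. The tables determine whether this condition holds and, if it does, the value $I^\theta_{Kq\ell}$. The letters at positions $K\ell-R+1,\ldots,m$ do not depend on the key. Hence $\tilde f$ is tabular.

By Hoeffding's inequality, every key satisfies
$$\Pr_\sigma[\tilde f\ne f]\le2Ke^{-2R^2/(qm)}=e^{-\Omega(N^2)}.$$
By Markov's inequality and $p\ge e^{-N}$, Claim 5 therefore remains true for $\tilde f$.

*Choosing the weights.* Put $g=\tilde f/p$, $S=S_{9N^3}$ and $h_0=Sg-1$. Then $0\le g\le e^N$ and $|h_0|\le5e^N$. Apply Claim 5 to each of the $9N^3+1$ rates occurring in $S$. For a suitable constant $C$, this gives $|h_0|\le C/N$ except with probability $O(N^3e^{-10N})$. Let $h=h_0$ where this inequality holds, and let $h=0$ elsewhere. Then
$$\|h_0-h\|_2=O(e^{-3N}).\tag{4}$$

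The map $w\mapsto1-S_N(hw)$ preserves tabular functions. It is a contraction in the maximum norm, with constant $4C/N$. So there is a tabular function $w$ with
$$w=1-S_N(hw),\qquad|w-1|=O(1/N).\tag{5}$$
All rates in $S_N$ are at least $1/(N^2+1)$. Thus (5) implies
$$\|w^{>8N^3}\|_2\le4e^{-8N^3/(N^2+1)}\|hw\|_2=O(e^{-4N}).\tag{6}$$

*Low degrees.* From (5) we obtain the identity
$$gw-1=(g-Sg)\,w+(h_0-h)\,w+\big(hw-S_N(hw)\big).$$
By Lemma 1, the third term has no component of degree at most $N$. By (4), the second term has norm $O(e^{-3N})$.

In the first term, split $w$ at degree $8N^3$. The function $g-Sg$ is orthogonal to all functions of degree at most $9N^3$. Hence $(g-Sg)\,w^{\le8N^3}$ is orthogonal to all functions of degree at most $N$. The rest has norm $O(e^{-3N})$, by (6) and $|g-Sg|\le5e^N$. Multiplying by $p$, we conclude that
$$\|(w\tilde f-p)^{\le N}\|_2=O(e^{-3N}).\tag{7}$$

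*High degrees.* Let $F(\theta)=\mathbb E_\sigma[\psi\cdot(w\tilde f-p)]$. Since $\psi$ does not depend on $\theta$, (7) gives $\|F^{\le N}\|_2=O(e^{-3N})$. The function $\psi\cdot(w\tilde f-p)$ is tabular and bounded by 2. So Claim 3(b) gives $\|F^{>N}\|_2\le2\cdot3^{-N}$. Replacing $\tilde f$ by $f$ costs $e^{-\Omega(N^2)}$. This proves (b) for $w$.

*Normalization.* Put $w_\theta=w\cdot p/\mathbb E_\sigma[wf]$. Then (a) holds. The correction factor is $1+O(1/N)$, because $\mathbb E_\sigma f=p$. Finally,
$$\mathbb E_\sigma|w_\theta f-wf|=|p-\mathbb E_\sigma[wf]| ,$$
and the mean of this over $\theta$ is $O(e^{-N})$ by the case $\psi=1$. Hence (b) is preserved. ∎

**Theorem 1.** *Fix $q\ge2$ and $c\ge1$, where $c\notin\{2,3,4\}$ if $q=2$. Let $m$ be sufficiently large, $\varepsilon=m^{-1/300}$ and $Q=2^{m^{1/300}}$. Consider any learner of complexity $Q$ working on texts, pause-free texts or informants. There are a pattern in $\mathrm{reg}_c^m$, an $\varepsilon$-distortion and a rule for giving admissible answers under which the learner identifies the target language with probability at most $1/Q$.*

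*Proof.* *Case 1.* $c=1$.

Give the target $L_{u_\theta}$ the distribution $w_\theta\cdot prob$. By Proposition 1 this is an $\varepsilon$-distortion. It even leaves the joint distribution of length and label unchanged.

Define a *reference informant* which draws $\sigma$ according to $prob$ and gives it the label $b$ with probability $p_{|\sigma|,b}$. It does not depend on $\theta$. Sum Proposition 1(b) over both labels and average over the lengths. It follows that, for any fixed query, the true and the reference expectation differ by $O(e^{-N})$ in mean absolute value over $\theta$.

Queries to a text are special queries to an informant. For a pause-free text, both expectations are also divided by the probability $P$ of the label 1. This probability is the same for all keys and for the reference, and $1/P$ is polynomially bounded in $m$. So in all three cases the mean absolute difference is $O(e^{-N}/P)$.

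Answer each query with its reference expectation if that is admissible, and with its true expectation otherwise. Fix the learner's coins, and consider the run in which all answers are reference expectations. Its queries and its output do not depend on $\theta$. By Markov's inequality, the actual run coincides with it except on a set of keys of probability $O(Q^2e^{-N}/P)$.

A fixed output is correct with probability $O(e^{-N})$. To see this, fix $v\in\Sigma^m$ and apply Proposition 1(b) with $n=qm$, $b=1$ and $\psi=1-L_v$. Whenever $u_\theta=v$, the inner expectation is $-p_{n,0}p_{n,1}$, which tends to $-1/4$. Thus $\Pr[u_\theta=v]=O(e^{-N})$, and different words $v$ give different languages.

The success probability, averaged over the keys, is therefore $O(Q^2e^{-N}/P)$. This is less than $1/Q$, since $N=\lfloor m^{1/280}\rfloor$. Some key attains at most the average.

*Case 2.* $c>1$.

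If $q\ge3$, let $\xi_0=0^{c-1}1$ and $\xi_1=0^{c-1}2$. If $q=2$ and $c\ge5$, let $\xi_0=0^{c-3}101$ and $\xi_1=0^{c-3}111$. No non-empty proper prefix of either word is a suffix of either word. So their occurrences in a string never overlap, and exchanging one word for the other neither creates nor destroys any other occurrence.

Let $\bar\sigma\in\{0,1\}^*$ list the indices of these occurrences in $\sigma$ from left to right. Call two strings equivalent if they differ only by such exchanges. Under $prob$, conditioned on an equivalence class, $\bar\sigma$ is uniform among the binary strings of some fixed length. For $u\in\{0,1\}^m$, the pattern $x_0\xi_{u(1)}x_1\ldots\xi_{u(m)}x_m$ generates $\sigma$ iff $\bar\sigma\in L_u$.

Now use Proposition 1 for the binary alphabet. Give $\sigma$ the weight $w_\theta(\bar\sigma)$ and the reference label probabilities $p_{|\bar\sigma|,b}$. The proposition holds for all lengths, so it applies within every class. Moreover, $1/P$ is again polynomially bounded, since at least half of the strings of length $2cq^cm$ belong to the target. The argument of Case 1 applies, with the average taken over classes. ∎

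The weights can also be moved from the strings to the labels. Noise whose rate is bounded but may depend on the example is known as *Massart noise*.

**Theorem 2.** *Let $\varepsilon$ and $Q$ be as in Theorem 1, and let the strings be exactly uniform in $\Sigma^{qm}$. Suppose that negative labels are always correct, and that each positive label is flipped with a probability at most $\varepsilon$ depending on the string. For every learner of complexity $Q$, there are $u\in\Sigma^m$, flip probabilities and admissible answers such that, with probability at least $1-1/Q$, its hypothesis disagrees with $L_u$ on at least a fraction $1/2-\varepsilon$ of the strings. The hypothesis may be any Boolean function.*

*Proof.* Let $\varepsilon_0=O(1/N)$ bound all $|w_\theta-1|$. Let a string $\sigma\in L_{u_\theta}$ keep its label with probability $w_\theta(\sigma)/(1+\varepsilon_0)$. The flip probability is at most $2\varepsilon_0$.

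As reference, use a label which is independent of $\sigma$ and equals 1 with probability $p_{qm,1}/(1+\varepsilon_0)=1/2+O(1/N)$. Argue as in Theorem 1, counting the disagreement of the hypothesis with the noisy label as one more query. Except with probability $O(Q^2e^{-N})$, this disagreement is at least $1/2-O(1/N)$. The disagreement with the true label differs from it by at most $2\varepsilon_0$. ∎

## 4 Algorithmic Results

We now complement Theorem 1 for $c=1$. Part (a) of the next theorem makes the margin of the frequency comparison in [3, 5] explicit. Part (b) shows that the obstacle is not a lack of information. Part (c) shows that the lower bound cannot be raised to $2^{\Omega(m)}$.

**Theorem 3.** *Let the target be $L_u$ with $u\in\Sigma^m$, presented by any of the three sources under an $\varepsilon$-distortion.*

(a) *There is a constant $\kappa>0$ such that, for $\varepsilon\le\kappa/\sqrt m$, a statistical query learner finds $u$ with polynomial complexity and running time.*

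(b) *For $\varepsilon\le1/2$, polynomially many examples leave $u$ as the only consistent word of length $m$, with probability at least $1-2^{-m}$.*

(c) *For $\varepsilon\le1/2$, a statistical query learner finds $u$ with complexity and running time $2^{O(m^{3/5}\log m)}$.*

*Proof.* For words $v$ and $y$, let $E_n(v,y)$ be the set of strings of length $n+|y|$ in which the shortest prefix belonging to $L_v$ exists and is immediately followed by $y$. Suppose that $v$ is a prefix of $u$ and $|v|+|y|\le m$. Let $j$ be the number of positions by which the walk of $u$, started at $|v|$, advances on $y$.

Delete these $j$ letters from $u$ to obtain a word $\hat u$. Removing the indicated factor $y$ is a bijection from $E_n(v,y)\cap L_u$ onto $L_{\hat u}\cap\Sigma^n$. Hence
$$|E_n(v,y)\cap L_u|=q^n\Pr[\mathrm{Bin}(n)\ge m-j].\tag{8}$$
In each source, the probabilities of sets of positive examples of one length are proportional to their sizes, up to factors $1\pm\varepsilon$.

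(a) Take $|y|=1$ and $n=qm$. The correct next letter has $j=1$, and every other letter has $j=0$. The corresponding values in (8) have ratio $1+\Theta(m^{-1/2})$. For small $\kappa$, the correct letter thus remains the most frequent one by an inverse polynomial margin. So $qm$ queries recover $u$.

(b) Let $u'\ne u$ have length $m$. Let $v$ be the longest common prefix of the two words, and let $y$ be the next letter of $u$. Apply (8) to both words with $n=qm$. It follows that $L_u\setminus L_{u'}$ contains a fraction $\Omega(m^{-1/2})$ of $\Sigma^{qm+1}$. So an example refutes $u'$ with probability
$$\Omega\big(m^{-1/2}/pol(qm+1)\big).\tag{9}$$
A union bound over the $q^m$ words shows that $O(m^{3/2}pol(qm+1))$ examples suffice.

(c) Put $k=\lceil m^{3/5}\rceil$ and $n=q(m-\lceil m^{4/5}\rceil)$. For $i\ge m-k$, the ratio of consecutive binomial point probabilities is at most $1-\Omega(m^{-1/5})$. Therefore
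$$\Pr[\mathrm{Bin}(n)\ge i+1]\le\big(1-\Omega(m^{-1/5})\big)\Pr[\mathrm{Bin}(n)\ge i].\tag{10}$$
By Stirling's formula, $\Pr[\mathrm{Bin}(n)\ge m]\ge2^{-O(m^{3/5})}$.

Let $v$ be a prefix of $u$ with $|v|+k\le m$, and let $y^*$ consist of the next $k$ letters of $u$. For every $y\in\Sigma^k$, ask for the probability of a positive example in $E_n(v,y)$. Choose the tolerance $2^{-O(m^{3/5})}$ so small that it is at most a quarter of this probability for $y^*$.

Let $y$ receive the largest answer. Its probability is at least half that of $y^*$, so its value in (8) is at least one sixth of that of $y^*$. By (10), it satisfies $k-j=O(m^{1/5})$. Thus $y^*$ arises from $y$ by deleting $O(m^{1/5})$ letters and appending equally many. This leaves $2^{O(m^{1/5}\log m)}$ candidates for $y^*$.

Start with the list containing only the empty word. In each round, extend every word on the list by all its candidates. The list always contains a prefix of $u$. After $\lfloor m/k\rfloor\le m^{2/5}$ rounds, append the remaining letters, of which there are fewer than $k$, in all possible ways. The final list contains $u$ and has $2^{O(m^{3/5}\log m)}$ members.

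For each member $u'$, ask for the probability of a positive example outside $L_{u'}$. It is zero for $u'=u$ and bounded below by (9) otherwise. ∎

## 5 Conclusion

The assumption of [5] that examples of equal length are equally likely cannot be relaxed to equality up to a factor $1+o(1)$, either for Algorithm LRP or for any other polynomial statistical query learner. By Theorems 1 and 3, the statistical query complexity of $\mathrm{REGPAT}_1$ is $2^{m^{\Theta(1)}}$ throughout the range $m^{-1/300}\le\varepsilon\le1/2$, although polynomially many examples determine the target. By Theorem 2, the same difficulty appears under the exactly uniform distribution once a vanishing fraction of the positive labels may be lost.

Our lower bounds are asymptotic and concern statistical query learners only. They do not exclude an efficient learner which uses individual examples in another way. We have not determined where between $m^{-1/2}$ and $m^{-1/300}$ the polynomial range ends, nor the optimal exponent for constant distortion. For the binary alphabet, the cases $c=2,3,4$ remain open, since our reduction needs two non-overlapping words of length $c$.
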